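\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\aleq}[1]{\overset{\text{(#1)}}{\leq}}

\title{A Short Convergence Proof for Non-Euclidean Trust-Region Optimization with Momentum via Uniform Model Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon, normalized SGD and signSGD with momentum are instances of one stochastic trust-region method. The main theorem of \citet{kovalev} establishes its convergence for non-convex composite problems in an arbitrary norm. We give a simpler proof of this theorem, with the same assumptions and a slightly smaller bound. The proof measures the error of the momentum on the whole trust-region instead of at its center, and it handles the regularizer by taking a subgradient of the optimal value of the subproblem with respect to that center. It needs no quadratic upper bound, subdifferential sum rule, normal cone or conjugate function. The same two lemmas also yield the other stochastic theorems of that paper, which concern star-convex and second-order smooth functions.
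\end{abstract}

\section{Introduction}

The success of the Muon optimizer \citep{jordan} in training language models has renewed interest in momentum methods whose steps have a prescribed length. The analysis of normalized SGD with momentum by \citet{cutkosky} has been carried over to signSGD \citep{sun}, to Muon \citep{lihong}, and to general norms \citep{pethick,kovalev}. We work in the setting of \citet{kovalev}, which is the composite problem
\begin{equation}\label{eq:main}
  \min_{x\in\X}\,[F(x)=f(x)+R(x)].
\end{equation}
Here $\X$ is a finite-dimensional inner product space with Euclidean norm $\norm{\cdot}_2$, the function $f\colon\X\to\R$ is differentiable, and $R\colon\X\to\R\cup\{+\infty\}$ is proper, closed and convex. For a starting point $x_0$, we write $\Delta_0=F(x_0)-\inf F$.

\textbf{Stochastic gradients.}
The method observes $f$ through an estimator $g(x;\xi)$, $\xi\sim\mathcal D$, such that
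\begin{equation}\label{A1}\tag{A1}
  \E_\xi[g(x;\xi)]=\nabla f(x)
  \quad\text{and}\quad
  \E_\xi\norm{g(x;\xi)-\nabla f(x)}_2^2\leq\sigma^2
  \quad\text{for all } x\in\X.
\end{equation}

\textbf{Non-Euclidean smoothness.}
Fix any norm $\norm{\cdot}$ on $\X$, with dual norm $\norm{s}_*=\max_{\norm{d}\leq1}\ip{s}{d}$. The constants $L,\rho>0$ are such that, for all $x,x'\in\X$,
\begin{gather}
  \norm{\nabla f(x)-\nabla f(x')}_*\leq L\norm{x-x'},\label{A2}\tag{A2}\\
  \norm{x}_*\leq\rho\norm{x}_2.\label{A3}\tag{A3}
\end{gather}

\textbf{Stationarity.}
The quality of a point is measured by
\begin{equation}\label{eq:S}
  S(x)=\inf\{\norm{\nabla f(x)+r}_* : r\in\partial R(x)\},\qquad \inf\varnothing=+\infty.
\end{equation}
The graph of $\partial R$ is closed. Hence the infimum is attained whenever it is finite, and $S$ is lower semi-continuous and therefore measurable.

\subsection{Main Motivation: Where to Measure the Momentum Error}

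The standard analysis compares the momentum $m_{k+1}$ with the gradient at the center $x_k$ of the trust-region. In a composite problem, however, the step provides a subgradient of $R$ at the new point $x_{k+1}$, and the change in $f$ depends on the gradient along the segment between the two points. The proof of \citet[Theorem~2]{kovalev} therefore invokes smoothness several times to move between these locations. It also needs a separate argument in subdifferential calculus to produce the subgradient.

All of these locations lie in the trust-region, so one error bound that is valid on the entire region covers them all. Such a bound is no harder to prove than the bound at the center. Each center belongs to the previous region, and so the bound propagates by a one-line induction.

\subsection{Summary of Contributions and Related Work}

\textbf{A simpler proof for non-convex functions.}
Theorem~\ref{thm:main} contains Theorem~2 of \citet{kovalev} and removes one of the five terms from its bound. The complete proof is Appendix~\ref{proof:main}. Beyond elementary facts, it uses the mean value theorem and the existence of a subgradient of a convex function at an interior point of its domain. Appendix~\ref{sec:compare} compares it with the original proof and with the later treatments of the trust-region step by \citet{zhu} and \citet{richtarik}.

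\textbf{The regularizer through one subgradient inequality.}
In Lemma~\ref{lem:step}, we view the optimal value of the subproblem as a function of the center. Two substitutions in its subgradient inequality give a subgradient of $R$ at the new point and the bound that we need on it. This function is the \emph{ball envelope} of \citet{gruntkowska}, who related its gradient to the gradient at the new point for smooth convex functions in the Euclidean norm. Obtaining multipliers as subgradients of a value function is classical \citep[Section~29]{rockafellar}.

\textbf{Momentum as a uniformly accurate model.}
Lemma~\ref{lem:momentum} bounds the momentum error on the whole trust-region. Accuracy of this kind is the defining property of the fully linear models of derivative-free and stochastic trust-region methods \citep{conn,chen}. The separation of the momentum error into drift and averaged noise, and the variance estimate for the latter, come from \citet{cutkosky} and \citet{liu}. Our contribution is to combine these ideas so that the remaining steps of the earlier proof become unnecessary.

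\textbf{Star-convex and second-order smooth functions.}
In Sections~\ref{sec:star} and~\ref{sec:hess}, we recover Theorems~4, 5, 6 and~8 of \citet{kovalev} with equal or smaller bounds. These sections are not needed for the main theorem.

\section{Stochastic Trust-Region Gradient Method with Momentum}

\subsection{The Algorithm}

Algorithm~\ref{alg} is the method of \citet{kovalev}. When $R\equiv0$, the Euclidean, infinity and spectral norms give normalized SGD with momentum, signSGD with momentum, and Muon with exact orthogonalization, respectively.

\begin{algorithm}[ht]
\caption{Stochastic Trust-Region Gradient Method with Momentum \citep{kovalev}}\label{alg}
\begin{algorithmic}[1]
  \State \textbf{input:} $x_0\in\dom R$, $m_0=g(x_0;\xi_0)$, where $\xi_0,\xi_1,\ldots\sim\mathcal D$ are independent
  \State \textbf{parameters:} $\eta>0$, $\alpha\in(0,1)$, $K\in\{1,2,\ldots\}$
  \For{$k=0,\ldots,K-1$}
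    \State $m_{k+1}=(1-\alpha)m_k+\alpha g(x_k;\xi_k)$
    \State $x_{k+1}\in\argmin_{x\in B_k}[\ip{m_{k+1}}{x}+R(x)]$, where $B_k=\{x:\norm{x-x_k}\leq\eta\}$
  \EndFor
\end{algorithmic}
\end{algorithm}

Each subproblem has a solution in $\dom R$, because $R$ is closed and the compact set $B_k$ contains $x_k\in\dom R$. Ties may be broken by any measurable rule that does not use future samples.

\subsection{Convergence Analysis for Non-Convex Functions}

The following theorem is the main result. It is proved in Appendix~\ref{proof:main}.

\begin{theorem}\label{thm:main}
Under \eqref{A1}--\eqref{A3}, the iterates of Algorithm~\ref{alg} obey
\begin{equation}\label{eq:bound}
  \E\left[\frac1K\sum_{k=1}^K S(x_k)\right]
  \leq\frac{\Delta_0}{\eta K}+\frac{2\rho\sigma}{\alpha K}+2\sqrt\alpha\rho\sigma+\frac{2L\eta}{\alpha}.
\end{equation}
In particular, the same bound holds for $\E[\min_{1\leq k\leq K}\norm{\nabla f(x_k)+\hat\nabla R_k}_*]$, where $\hat\nabla R_k\in\partial R(x_k)$ attains the infimum in \eqref{eq:S}.
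\end{theorem}

\begin{corollary}\label{cor:main}
Given $\varepsilon>0$, each term on the right of \eqref{eq:bound} is at most $\varepsilon/4$ if
\[
  \alpha=\min\left\{\frac12,\frac{\varepsilon^2}{64\rho^2\sigma^2}\right\},\qquad
  \eta=\frac{\alpha\varepsilon}{8L},\qquad
  K\geq\frac1\alpha\max\left\{\frac{32L\Delta_0}{\varepsilon^2},\frac{8\rho\sigma}{\varepsilon}\right\}.
\]
\end{corollary}

Two remarks are in order. First, Theorem~2 of \citet{kovalev} bounds the expected minimum by the right side of \eqref{eq:bound} plus $7L\eta/2$. It thus follows from Theorem~\ref{thm:main} for every norm, regularizer and choice of parameters, and Corollary~\ref{cor:main} recovers its $1/\varepsilon^4$ complexity. Second, the proof applies \eqref{A2} only to points at distance at most $\eta$. Theorem~\ref{thm:main} therefore holds for any continuously differentiable $f$ once $L\eta$ is replaced by $\sup_{\norm{x-x'}\leq\eta}\norm{\nabla f(x)-\nabla f(x')}_*$. This covers H\"older continuous gradients, for example.

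\section{Weight Decay and Bounded Domains for Star-Convex Functions}\label{sec:star}

Suppose now that problem~\eqref{eq:main} has a solution $x^*$ for which
\begin{equation}\label{A4}\tag{A4}
  f(tx^*+(1-t)x)\leq tf(x^*)+(1-t)f(x)\quad\text{for all } x\in\X,\ t\in[0,1].
\end{equation}
Following \citet{kovalev}, \emph{weight decay} $\beta\in(0,1)$ means running Algorithm~\ref{alg} with the shifted regions
\begin{equation}\label{eq:decay}
  B_k=\{x:\norm{x-(1-\beta)x_k}\leq\eta\},
  \quad\text{where}\quad \eta\geq\beta\max\{\norm{x_0},\norm{x^*}\}.
\end{equation}
The next two theorems are proved in Appendices~\ref{proof:decay} and~\ref{proof:D}.

\begin{theorem}\label{thm:decay}
Under \eqref{A1}--\eqref{A4}, Algorithm~\ref{alg} with weight decay \eqref{eq:decay} obeys
\[
  \E[F(x_K)-F(x^*)]\leq(1-\beta)^K\Delta_0
  +2\eta\rho\sigma\left(\frac1\alpha+\frac{\sqrt\alpha}{\beta}\right)+\frac{4L\eta^2}{\alpha\beta}.
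\]
\end{theorem}

\begin{theorem}\label{thm:D}
Under \eqref{A1}--\eqref{A4}, if $\dom R$ has $\norm{\cdot}$-diameter at most $D$, then Algorithm~\ref{alg} without weight decay obeys
\[
  \E[F(x_K)-F(x^*)]\leq\left(\frac{D}{\eta+D}\right)^K\Delta_0
  +2\sqrt\alpha D\rho\sigma+\frac{2\eta\rho\sigma}{\alpha}+\frac{2LD\eta}{\alpha}.
\]
\end{theorem}

These are Theorems~4 and~8 of \citet{kovalev} without the terms $4L\eta^2/\beta$ and $3LD\eta/2$, respectively.

\section{Extrapolation for Second-Order Smooth Functions}\label{sec:hess}

Finally, let $f$ be twice differentiable with
\begin{equation}\label{A5}\tag{A5}
  \norm{(\nabla^2f(x)-\nabla^2f(x'))(x-x')}_*\leq H\norm{x-x'}^2\quad\text{for all } x,x'\in\X.
\end{equation}
\emph{Extrapolation} \citep{cutkosky} replaces $g(x_k;\xi_k)$ in Algorithm~\ref{alg} by $g(\bar x_k;\xi_k)$, where $\bar x_0=x_0$ and $\bar x_k=x_{k-1}+(x_k-x_{k-1})/\alpha$. We prove the following in Appendix~\ref{proof:hess}.

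\begin{theorem}\label{thm:hess}
Under \eqref{A1}--\eqref{A3} and \eqref{A5}, Algorithm~\ref{alg} with extrapolation obeys
\[
  \E\left[\frac1K\sum_{k=1}^K S(x_k)\right]
  \leq\frac{\Delta_0}{\eta K}+\frac{2\rho\sigma}{\alpha K}+2\sqrt\alpha\rho\sigma+2L\eta+\frac{H\eta^2}{\alpha^2}.
\]
If \eqref{A4} also holds, then the version with both extrapolation and weight decay \eqref{eq:decay} obeys
\[
  \E[F(x_K)-F(x^*)]\leq(1-\beta)^K\Delta_0
  +2\eta\rho\sigma\left(\frac1\alpha+\frac{\sqrt\alpha}{\beta}\right)
  +\frac{4L\eta^2}{\beta}+\frac{4H\eta^3}{\alpha^2\beta}.
\]
\end{theorem}

The first bound gives Theorem~5 of \citet{kovalev} with $2L\eta$ in place of $7L\eta/2$. The second is Theorem~6 of that paper.

\appendix

\section{Additional Discussions}\label{sec:compare}

\subsection{Comparison with Kovalev (2025)}

The original proof rests on Lemmas~3, 4 and~5 of \citet{kovalev}, none of which is used here. Both proofs telescope $F$ and use the orthogonality of the noise terms. They differ as follows.

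\begin{center}
\begin{tabular}{p{0.19\textwidth}p{0.43\textwidth}p{0.27\textwidth}}
\toprule
Task & Original proof & Appendix~\ref{proof:main}\\
\midrule
Find a suitable subgradient of $R$ & An optimality condition proved by contradiction, a relative interior qualification, the sum rule, and the Fenchel--Young equality for the indicator of the ball & Two substitutions in \eqref{eq:key}\\[3pt]
Pass from the model to $F$ & The quadratic upper bound, then a transfer of the gradient from $x_k$ to $x_{k+1}$ and another one back & The mean value theorem\\[3pt]
Bound the momentum error & Unrolling the recursion into an initial term and two weighted sums & The induction \eqref{eq:induction}\\[3pt]
Apply \eqref{A2} & In four separate estimates & In the drift estimate only\\
\bottomrule
\end{tabular}
\end{center}

The three estimates that disappear cost $\frac12L\eta$, $L\eta$ and $2L\eta$, which accounts for the term $7L\eta/2$. Uniformity adds nothing to the momentum bound. The drift at the center is at most $(1-\alpha)L\eta/\alpha$, which the original proof rounds up to $L\eta/\alpha$, and the difference $L\eta$ is exactly what is needed to reach the rest of the ball.

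\subsection{Comparison with Later Work}

\citet[Lemma~B.4 and Remark~B.2]{zhu} offer a shorter derivation of Lemma~3 of \citet{kovalev}. They deduce it from a separate theorem that expresses the step as $z_+=z-\eta(m+r)/\norm{m+r}_2$ with $r\in\partial R(z_+)$, outside a degenerate case. This formula is specific to the Euclidean norm.

\citet[Lemma~2.8]{richtarik} prove the one-step inequality in a general norm, for exact gradients and with $R$ the indicator of a convex set. They use the sum rule with a relative interior qualification, a description of the normal cone of the ball, and the quadratic upper bound. Their intermediate inequality (2.9) corresponds to steps (a) and (b) of \eqref{eq:chain} in that setting. Lemma~\ref{lem:step} treats all norms, regularizers and inexact gradients together, without these tools and without distinguishing whether the ball constraint is active.

For exact gradients without momentum, the quadratic upper bound does give a better constant. Lemma~\ref{lem:step} with $m=\nabla f(z)$ has the error $2L\eta^2$. Using the quadratic upper bound in step (c) of \eqref{eq:chain} lowers it to the value $\frac32L\eta^2$ found by \citet{kovalev} for that case.

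\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

The first lemma is deterministic and concerns a single step. It is proved in Appendix~\ref{proof:step}.

\begin{lemma}\label{lem:step}
Let $z\in\dom R$ and $m\in\X$, and let $z_+$ minimize $\phi(x)=\ip{m}{x}+R(x)$ over $B=\{x:\norm{x-z}\leq\eta\}$. If $\norm{\nabla f(x)-m}_*\leq\delta$ for all $x\in B$, then
\[
  \eta S(z_+)\leq F(z)-F(z_+)+2\eta\delta.
\]
\end{lemma}

The second lemma controls the error $\delta$ along the trajectory. It is proved in Appendix~\ref{proof:momentum}.

\begin{lemma}\label{lem:momentum}
Under \eqref{A1}--\eqref{A3}, the errors $\delta_k=\max_{x\in B_k}\norm{\nabla f(x)-m_{k+1}}_*$ of Algorithm~\ref{alg} obey
\[
  \E[\delta_k]\leq\frac{L\eta}{\alpha}+\rho\sigma\left((1-\alpha)^k+\sqrt\alpha\right).
\]
\end{lemma}

Applying Lemma~\ref{lem:step} to each step and summing, we get
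\begin{equation}\label{eq:sum}
  \frac1K\sum_{k=1}^KS(x_k)\leq\frac{\Delta_0}{\eta K}+\frac2K\sum_{k=0}^{K-1}\delta_k.
\end{equation}
Taking expectations and using Lemma~\ref{lem:momentum} with $\sum_{k\geq0}(1-\alpha)^k=1/\alpha$ gives \eqref{eq:bound}.\qed

\subsubsection{Proof of Lemma~\ref{lem:step}}\label{proof:step}

Let $V(u)=\min_{\norm{d}\leq\eta}\phi(u-d)$, so that $V(z)=\phi(z_+)$. The function $V$ is convex, being a partial minimum of a jointly convex function. It is finite on $B$, since the minimum is attained and is at most $\phi(z)$ there. A proper convex function has a subgradient at every interior point of its domain \citep[Theorem~23.4]{rockafellar}, so we can pick $s\in\partial V(z)$. For all $x\in\X$ and $\norm{d}\leq\eta$,
\begin{equation}\label{eq:key}
  \phi(x)\geq V(x+d)\geq\phi(z_+)+\ip{s}{x+d-z}.
\end{equation}
Putting $d=z-z_+$ shows that $s\in\partial\phi(z_+)$, that is, $s-m\in\partial R(z_+)$. Hence
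\begin{equation}\label{eq:chain}
  \eta S(z_+)
  \aleq{a}\eta\norm{s}_*+\eta\delta
  \aleq{b}\phi(z)-\phi(z_+)+\eta\delta
  \aleq{c}F(z)-F(z_+)+2\eta\delta,
\end{equation}
where (a) takes $r=s-m$ in \eqref{eq:S}; (b) is \eqref{eq:key} at $x=z$, maximized over $d$; and (c) is the mean value theorem for $f-\ip{m}{\cdot}$, whose gradient has dual norm at most $\delta$ on $B$.\qed

\subsubsection{Proof of Lemma~\ref{lem:momentum}}\label{proof:momentum}

Let $\zeta_k=g(x_k;\xi_k)-\nabla f(x_k)$. Since $m_1=g(x_0;\xi_0)$, we have $m_{k+1}=p_k+n_k$, where $p_0=\nabla f(x_0)$, $n_0=\zeta_0$, and
\[
  p_k=(1-\alpha)p_{k-1}+\alpha\nabla f(x_k),\qquad n_k=(1-\alpha)n_{k-1}+\alpha\zeta_k.
\]
We show by induction that
\begin{equation}\label{eq:induction}
  \max_{x\in B_k}\norm{\nabla f(x)-p_k}_*\leq\frac{L\eta}{\alpha}
  \quad\text{and}\quad
  \E\norm{n_k}_2^2\leq\left((1-\alpha)^{2k}+\alpha\right)\sigma^2.
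\end{equation}
For $k=0$, these follow from \eqref{A2} and \eqref{A1}. For $k\geq1$ and $x\in B_k$,
\begin{align*}
  \norm{\nabla f(x)-p_k}_*
  &\aleq{a}L\eta+(1-\alpha)\norm{\nabla f(x_k)-p_{k-1}}_*
  \aleq{b}\frac{L\eta}{\alpha},\\
  \E\norm{n_k}_2^2
  &\aleq{c}(1-\alpha)^2\,\E\norm{n_{k-1}}_2^2+\alpha^2\sigma^2
  \aleq{d}\left((1-\alpha)^{2k}+\alpha\right)\sigma^2,
\end{align*}
where (a) adds and subtracts $\nabla f(x_k)$ and applies \eqref{A2}; (b) is the induction hypothesis at $x_k\in B_{k-1}$; (c) uses \eqref{A1}, by which $\zeta_k$ has mean zero given the past; and (d) is the induction hypothesis together with $(1-\alpha)^2+\alpha\leq1$.

By \eqref{eq:induction} and \eqref{A3}, $\delta_k\leq L\eta/\alpha+\rho\norm{n_k}_2$. Jensen's inequality gives $\E\norm{n_k}_2\leq\sigma((1-\alpha)^k+\sqrt\alpha)$.\qed

\subsection{Proof of Theorem~\ref{thm:decay}}\label{proof:decay}

The bound on the iterates and the comparison point below are those of \citet{kovalev}. From $\norm{x_{k+1}}\leq(1-\beta)\norm{x_k}+\eta$ and \eqref{eq:decay}, induction gives $\beta\norm{x_k}\leq\eta$. Thus $x_k\in B_k$, the subproblems are solvable, and every point of $B_k$ is within $2\eta$ of $x_k$. The proof of Lemma~\ref{lem:momentum} then applies with $2\eta$ in place of $\eta$, so
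\begin{equation}\label{eq:c}
  \E[\delta_k]\leq c+\rho\sigma(1-\alpha)^k
\end{equation}
with $c=2L\eta/\alpha+\sqrt\alpha\rho\sigma$.

The point $y=\beta x^*+(1-\beta)x_k$ lies in $B_k$, so its model value is at least that of $x_{k+1}$, and $\norm{y-x_{k+1}}\leq2\eta$. Therefore
\[
  F(x_{k+1})\aleq{a}F(y)+2\eta\delta_k\aleq{b}\beta F(x^*)+(1-\beta)F(x_k)+2\eta\delta_k,
\]
where (a) is the mean value theorem for $f-\ip{m_{k+1}}{\cdot}$, and (b) uses \eqref{A4} at $t=\beta$ and the convexity of $R$. Iterating and applying \eqref{eq:c}, we obtain
\begin{equation}\label{eq:gap}
  \E[F(x_K)-F(x^*)]\leq(1-\beta)^K\Delta_0+\frac{2\eta c}{\beta}+\frac{2\eta\rho\sigma}{\alpha}.
\end{equation}
Substituting $c$ gives the claim.\qed

\subsection{Proof of Theorem~\ref{thm:D}}\label{proof:D}

Letting $t\to0$ in \eqref{A4} gives $f(x)-f(x^*)\leq\ip{\nabla f(x)}{x-x^*}$. Adding the subgradient inequality for $R$ shows that $F(x_{k+1})-F(x^*)\leq D\,S(x_{k+1})$. With $q=D/(\eta+D)$, Lemma~\ref{lem:step} then yields
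\[
  F(x_{k+1})-F(x^*)\leq q\,(F(x_k)-F(x^*)+2\eta\delta_k).
\]
By Lemma~\ref{lem:momentum}, inequality \eqref{eq:c} holds with $c=L\eta/\alpha+\sqrt\alpha\rho\sigma$. Since $\sum_{j\geq1}q^j=D/\eta$, iterating gives $\E[F(x_K)-F(x^*)]\leq q^K\Delta_0+2Dc+2\eta\rho\sigma/\alpha$.\qed

\subsection{Proof of Theorem~\ref{thm:hess}}\label{proof:hess}

Set $\tau=\eta$ without weight decay and $\tau=2\eta$ with it, so that every point of $B_k$ is within $\tau$ of $x_k$. Define $\zeta_k$, $p_k$ and $n_k$ as in Appendix~\ref{proof:momentum}, with $\bar x_k$ in place of $x_k$. The bound on $n_k$ is unchanged.

For the drift, we use the cancellation found by \citet{cutkosky}. Integrating \eqref{A5} gives $\norm{\nabla f(x+h)-\nabla f(x)-\nabla^2f(x)h}_*\leq\frac H2\norm{h}^2$. Expand $\nabla f(\bar x_k)$ and $\nabla f(x_{k-1})$ around $x_k=\alpha\bar x_k+(1-\alpha)x_{k-1}$. The Hessian terms cancel, which leaves
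\[
  \norm{\alpha\nabla f(\bar x_k)+(1-\alpha)\nabla f(x_{k-1})-\nabla f(x_k)}_*
  \leq\frac{H\tau^2}{2}\left(\frac{(1-\alpha)^2}{\alpha}+1-\alpha\right)\leq\frac{H\tau^2}{2\alpha}.
\]
Hence $b_k=\norm{p_k-\nabla f(x_k)}_*$ satisfies $b_0=0$ and $b_k\leq(1-\alpha)b_{k-1}+H\tau^2/(2\alpha)$, so $b_k\leq H\tau^2/(2\alpha^2)$. Since $\delta_k\leq L\tau+b_k+\rho\norm{n_k}_2$, inequality \eqref{eq:c} holds with
\[
  c=L\tau+\frac{H\tau^2}{2\alpha^2}+\sqrt\alpha\rho\sigma.
\]
Inequality \eqref{eq:sum} holds for any sequence $m_k$, and \eqref{eq:gap} depends on this sequence only through \eqref{eq:c}. The first claim follows from \eqref{eq:sum} with $\tau=\eta$, and the second from \eqref{eq:gap} with $\tau=2\eta$.\qed

\end{document}
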